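# Identification in a Distribution-Free Binary Choice Panel Data Model with Predetermined Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-effects binary choice model with an unknown error distribution, predetermined covariates, and unrestricted feedback. Under strict exogeneity, one continuous covariate identifies relative coefficients from two periods (Manski, 1987). We show that under feedback, when the other covariates are bounded, relative coefficients are not point-identified for any number $T$ of periods. This holds at every regular data generating process, including a strictly exogenous logit. Under an overlap condition, the diameter of the identified set is of exact order $1/T$. It is of exact order $T^{-s}$ if the link functions are known to have $s$ bounded derivatives. We characterize the identified set under sequential stationarity by explicit moment inequalities, and construct an estimator that attains the minimax rate $(nT)^{-1/2}+T^{-s}$. Point-identification also fails when all units share the same unknown error distribution.

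## 1 Introduction

Panel data on binary choices are usually analyzed under strict exogeneity, which forbids covariates from reacting to earlier outcomes. Yet prices, assets and treatments often do react. A covariate that may react to past shocks, but is unrelated to current and future ones, is *predetermined*. The law of its reaction is the *feedback process*. Linear and multiplicative models accommodate feedback (Arellano and Bond, 1991; Chamberlain, 2022). Much less is known about binary choice (Arellano and Honoré, 2001; Bonhomme, 2026).

Under strict exogeneity there are two classical results, each needing only two periods. With logistic errors the coefficients are identified (see Chamberlain, 2010). With an unknown error distribution and a continuous covariate they are identified up to scale (Manski, 1987). Bonhomme, Dano and Graham (2023) show that the first result does not survive unrestricted feedback, however long the panel. Their model has one binary covariate, and they also show that the sign of its coefficient remains identified. What their model loses is therefore a scale, which semiparametric analysis treats as a normalization. The fate of the second result is left open, and they note that their argument does not extend readily to continuous covariates.

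Other work on feedback restricts the individual effects (Arellano and Carrasco, 2003), requires a special regressor (Honoré and Lewbel, 2002), or specifies the outcome density (Bonhomme, Dano and Graham, 2026). Gao and Wang (2025) and Chesher, Rosen and Zhang (2026) derive bounds under other exogeneity conditions. Closest to this paper, Chernozhukov, Fernández-Val, Hahn and Newey (2013) introduce a sequential version of Manski's stationarity condition and bound average effects of discrete covariates. Botosaru, Loh and Muris (2026) characterize the identified set of the coefficients under that condition when the covariates have finite support. To our knowledge, neither point-identification nor the size of the identified set has been settled for continuous covariates.

We ask whether relative coefficients remain identified under feedback and, if they do not, how accurately $T$ periods determine them.

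The answer to the first question is negative. The identified set contains a ball of radius $c/T$ around the true value. The observationally equivalent structures have serially independent errors and can be chosen arbitrarily close to the true structure. If the truth is a strictly exogenous logit, they are almost logit and almost strictly exogenous.

For the second question, we show under an overlap condition that the identified set lies in a ball of radius $C/T$. This needs only a weak stationarity restriction on the errors. In likelihood models, an incidental parameter bias of order $1/T$ can be removed (Hahn and Kuersteiner, 2011; Dhaene and Jochmans, 2015). Here no method can remove it. Smoothness helps by a precise amount: with $s$ bounded derivatives the order becomes $T^{-s}$, and the minimax estimation error with $n$ units is $(nT)^{-1/2}+T^{-s}$.

Section 2 presents the model. Section 3 establishes the failure of point-identification. Section 4 characterizes identified sets and finds their width. Section 5 treats smooth links and estimation, and Section 6 concludes. Proofs are in the appendix.

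## 2 The model

We observe $n$ independent units for $T\ge2$ periods and omit the unit index. The outcome is $Y_t\in\{0,1\}$. The covariates are $X_t=(W_t,Z_t)\in\mathbb R\times\mathbb R^d$, and superscripts denote histories, as in $X^t=(X_1,\dots,X_t)$. The coefficient of $W_t$ is normalized to one. The coefficient $\theta$ of $Z_t$ lies in the closed unit ball $\Theta$. With $V_t(b)=W_t+b'Z_t$, the model is

$$\Pr(Y_t=1\mid Y^{t-1},X^t,\alpha)=F(V_t(\theta),\alpha),\qquad t=1,\dots,T. \tag{1}$$

The individual effect $\alpha$ takes values in a standard Borel space. The *link* $F(\cdot,\alpha)$ is an unknown distribution function. Equivalently, $Y_t=\mathbf 1\{U_t\le V_t(\theta)\}$, where $U_t$ has distribution $F(\cdot,\alpha)$ given $(Y^{t-1},X^t,\alpha)$. As in Manski (1987), the error distribution may differ across units. Bonhomme, Dano and Graham (2023) take $F(v,\alpha)=F_0(v+\alpha)$ with $F_0$ known.

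Let $G_t$ be the distribution of $X_t$ given $(Y^{t-1},X^{t-1},\alpha)$. A *structure* consists of $\theta$, the law of $\alpha$, the link, and $G_1,\dots,G_T$. The identified set $\Theta^I$ collects the $b\in\Theta$ for which some structure with coefficient $b$ generates the observed distribution.

We also consider the weaker model of *sequential stationarity*. It requires only that, for some errors $U_t\in[-\infty,\infty]$,

$$Y_t=\mathbf 1\{U_t\le V_t(\theta)\},\qquad U_{t+1}\mid X^t\ \overset{d}{=}\ U_t\mid X^t. \tag{2}$$

Denote its identified set by $\Theta^S$. Under (1), both conditional distributions in (2) equal $\mathbb E[F(\cdot,\alpha)\mid X^t]$, so $\Theta^I\subset\Theta^S$.

Fix an integer $s\ge1$ and constants $L,\Gamma,R\ge1$. Fix also a closed interval $\mathcal V\supset[-4,4]$, possibly the real line, that contains $V_t(b)$ for all $b\in\Theta$. We use three conditions on the true structure.

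**Assumption 1 (links).** *The log-odds $\ell=\log[F/(1-F)]$ is $s$ times continuously differentiable in $v\in\mathcal V$. It satisfies $|\ell(0,\alpha)|\le L$, $\partial_v\ell\ge1/L$, and $|\partial_v^k\ell|\le L$ for $1\le k\le s$.*

**Assumption 2 (one continuous covariate).** *We have $|Z_t|\le R$. Given $(Z_t,Y^{t-1},X^{t-1},\alpha)$, $W_t$ has a density bounded by $\Gamma$.*

**Assumption 3 (overlap).** *There is a probability measure $\nu$ on $\mathbb R^d$ whose support contains $0$ and the coordinate vectors $e_1,\dots,e_d$. On $\{|w|\le3\}$, every $G_t$ has a density between $1/\Gamma$ and $\Gamma$ with respect to $dw\,\nu(dz)$.*

Assumption 1 covers the logit with bounded $\alpha$, and the probit when $\mathcal V$ is also bounded. Assumption 3 allows $Z_t$ to be discrete or continuous. When $X_t$ is continuously distributed, its numerical constants amount to a choice of origin and units.

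Let $\Theta^I_s\subset\Theta^I$ be the identified set when links are known to satisfy Assumption 1 with $2L$ in place of $L$. Feedback is unrestricted in all three identified sets. We write $\mathbb B(r)=\{b\in\Theta:|b-\theta|\le r\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(s,L,\Gamma,R,d,\nu)$.

## 3 Failure of point-identification

### 3.1 Main result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\kappa\le1/(3L)$. There is $c>0$, depending only on $(s,L,\Gamma,\kappa)$, such that the following holds for every $T$ and every $b\in\mathbb B(cT^{-s}/R)$. The observed distribution is also generated by a structure with coefficient $b$, whose individual effect consists of $\alpha$ and further latent variables. Its log-odds $\tilde\ell$ and feedback process $\tilde G$ satisfy*

$$\max_{0\le k\le s}\ \sup_{v\in\mathcal V}|\partial_v^k\tilde\ell-\partial_v^k\ell|\le\kappa,\qquad e^{-\kappa}\le\frac{d\tilde G_t}{dG_t}\le e^{\kappa}. \tag{3}$$

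*In particular $b\in\Theta^I_s$, and $\theta$ is not point-identified.*

The idea is as follows. Cut the range of the index into cells of length of order $1/T$. In each cell, perturb a unit's link up or down according to a hidden sign. Replacing $\theta$ by $b$ changes the choice probability at each covariate value $x$. Feedback offsets this change by sending to $x$ a slight excess of units with the appropriate sign in that cell.

The units that are not sent there then have an excess of the opposite sign. This imbalance grows at a rate equal to the probability of the cell, so it stays bounded over $T$ periods. The perturbations are also too small for $T$ outcomes to reveal the signs. The proof arranges these offsets so that the joint law of all outcomes and covariates is reproduced exactly.

### 3.2 The logit model

Suppose the data come from a logit model with strictly exogenous covariates satisfying Assumption 2. Theorem 1 gives the same data a second explanation with different relative coefficients. In it, the log-odds are within $\kappa$ of linear, and the covariate process is within a factor $e^\kappa$ of one without feedback. No specification test can separate the two.

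The theorem allows $W_t$ to have full support, and $Z_t$ to include binary treatments or lagged outcomes. It follows that a coefficient smaller than $cT^{-s}/R$ in absolute value cannot be signed. Thus the sign identification result of Bonhomme, Dano and Graham (2023) is lost in the distribution-free model once a continuous predetermined control is added.

### 3.3 A common error distribution

The alternatives in Theorem 1 have unit-specific links. Point-identification fails without them as well.

**Proposition 1.** *Let $F(v,\alpha)=F_0(v+\alpha)$, where $\alpha$ is a bounded scalar and $F_0$ is twice continuously differentiable with $F_0'>0$. Let $\mathcal V$ be bounded and let Assumption 2 hold. There is $c>0$, not depending on $T$, such that every $b\in\mathbb B(cT^{-5})$ is observationally equivalent to $\theta$ under a link $\tilde F_0(v+\tilde\alpha)$. Here $\tilde\alpha$ is scalar and $\tilde F_0$ is a continuous, strictly increasing distribution function common to all units.*

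We do not claim that the exponent $5$ is sharp. It does show that the identified set cannot shrink exponentially in $T$ when $F_0$ is unknown.

## 4 Characterizing identified sets

### 4.1 Moment inequality representation

**Proposition 2.** *$b\in\Theta^S$ if and only if, for all bounded weights $u_t=u_t(X^t)$,*

$$\mathbb E\sum_{t=1}^Tu_tY_t\ \le\ \mathbb E\max_{r\in[-\infty,\infty]}\sum_{t=1}^Tu_t\mathbf 1\{V_t(b)\ge r\}. \tag{4}$$

*For $T=2$, this is equivalent to*

$$\mathbb E[Y_2\mathbf 1\{V_2(b)\le V_1(b)\}\mid X_1]\ \le\ \mathbb E[Y_1\mid X_1]\ \le\ 1-\mathbb E[(1-Y_2)\mathbf 1\{V_2(b)\ge V_1(b)\}\mid X_1]. \tag{5}$$

No support or smoothness condition is needed. The proof is a separation argument in the manner of Strassen (1965).

Manski's inequalities arise from (4) if the weights may depend on all of $X^T$. Under feedback, the weight on $Y_t$ must be fixed before later covariates are seen.

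### 4.2 The width of the identified set

**Theorem 2.** *Let Assumptions 1–3 hold with $s=1$. For all $T\ge2$,*

$$\mathbb B(c/T)\ \subset\ \Theta^I_1\ \subset\ \Theta^I\ \subset\ \Theta^S\ \subset\ \mathbb B(C/T).$$

Under the same assumptions, strict exogeneity would point-identify $\theta$ with $T=2$ (see the end of Appendix D). The whole width is therefore due to feedback.

The order $1/T$ applies to every model between these extremes. One example is the restriction studied by Botosaru, Loh and Muris (2026). It implies (2), and it is satisfied by the structures of Theorem 1 once their individual effect is coded as a real number.

The outer bound compares $Y_1$ with the outcome at the first later date whose index is slightly higher under $b$. This is a continuous counterpart of the first-visit bounds of Chernozhukov et al. (2013). As in the stopping problem of Moser (1956), the tolerance is relaxed as the end of the panel approaches, which avoids a logarithmic loss.

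We use the following *schedule* both here and in Section 5. Given an integer $M\ge1$ and $T'\ge2M$ available periods, let $K$ be the largest integer with $M2^{K+1}\le T'$. Run stages $k=K,K-1,\dots,0$ in this order, with stage $k$ lasting $M2^k$ periods. The stages fit in the available time, and $2^{-K}\le4M/T'$.

### 4.3 Unbounded covariates

When $Z_t$ is unbounded, point-identification can return through the tails, but it is of little statistical use.

**Corollary 1.** *Let $F(v,\alpha)$ be logistic in $v+\alpha$, with $\alpha$ bounded. Let $X_t$ be i.i.d. standard normal, independent of $\alpha$ and of the errors.*

*(i) $\Theta^S=\{\theta\}$ for all $T\ge2$.*

*(ii) Consider a confidence set with coverage at least $1-a$ under every structure satisfying (1). It contains each $b\in\mathbb B\big(c/(T\sqrt{\log(nT)})\big)$ with probability at least $1-a-o(1)$ as $n\to\infty$.*

## 5 Restrictions on the link function

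### 5.1 Smooth links

Fix $b\in\Theta$ and $j\in\{1,\dots,d\}$, and write $V_t=V_t(b)$. Let $\mathcal N_0$ and $\mathcal N_j$ be the balls of radius $\rho\le1/8$ around $0$ and $e_j$. Put $\nu_0=\nu(\mathcal N_0)$, $\nu_j=\nu(\mathcal N_j)$ and $T_1=\lfloor T/2\rfloor$.

- A period $t\le T_1$ is a *source* if $V_t\in[0,1)$ and $Z_t\in\mathcal N_j$. Sources have weight $u_t=1$, and their number is $N$.
- A period $t>T_1$ is a *match* if $V_t\in[0,1)$ and $Z_t\in\mathcal N_0$.
- All other periods have weight zero.

We choose the weights of the matches sequentially so that $D(f)=\sum_tu_tf(V_t)$ is small for every smooth $f$. This differences out the unknown link.

For an interval $I$, give the polynomials of degree less than $s$ the inner product $|I|^{-1}\int_Ipq$. Let $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ be the dual inner product and norm on linear functionals, and let $\delta_v$ denote evaluation at $v$. Run the schedule on the last $T-T_1$ periods, with

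$$M=\lceil a_0/\nu_0\rceil,\qquad a_0=\Gamma s^2(s+2)\log4 .$$

In stage $k$, each dyadic interval $I\subset[0,1)$ of length $2^{-k}$ carries a functional $\lambda_I$. At the start of stage $K$, $\lambda_I$ is the sum of $\delta_{V_t}$ over the sources with $V_t\in I$. At a match with $V_t\in I$, set

$$u_t=-\frac{\langle\lambda_I,\delta_{V_t}\rangle_I}{\|\delta_{V_t}\|_I^2},\qquad\lambda_I\leftarrow\lambda_I+u_t\delta_{V_t}. \tag{6}$$

Between stages, add the functionals of sibling intervals and assign the sum to their parent. Matches after stage $0$ get weight zero. Each $u_t$ is then a function of $X^t$. Step (6) is a Kaczmarz projection, and its one-step analysis follows Strohmer and Vershynin (2009).

**Lemma 1.** *Let Assumption 3 hold and $T\ge4M$. Then*

$$\mathbb E\sum_t|u_t|\le C_0\,\mathbb EN,\qquad\mathbb E\sum_tu_t^2\le CT,\qquad\mathbb E\sup_fD(f)^2\le CT^{2-2s}.$$

*The supremum is over $f\in C^s[0,1]$ with $|f^{(k)}|\le1$ for $0\le k\le s$. The constant $C_0$ depends only on $(s,\Gamma)$, while $C$ may also depend on $\rho$.*

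Define $m_j(b)=(\nu_jT_1)^{-1}\sum_tu_tY_t$ and $m(b)=(m_1(b),\dots,m_d(b))'$.

**Lemma 2.** *Let Assumptions 1–3 hold. There are $B\ge1$ and $\rho$, depending only on $(s,L,\Gamma,d)$, such that for $T\ge4M$ and all $b\in\Theta$,*

$$\big|\theta-b-B^{-1}\mathbb E\,m(b)\big|\le\Big(1-\frac1{2B^2}\Big)|\theta-b|+CT^{-s}, \tag{7}$$

$$\mathbb E|m(b)-\mathbb E\,m(b)|^2\le C\big(T^{-1}+|\theta-b|^2\big). \tag{8}$$

**Theorem 3.** *Let Assumptions 1–3 hold. For all $T\ge2$,*

$$\mathbb B(cT^{-s})\subset\Theta^I_s\subset\mathbb B(CT^{-s}).$$

### 5.2 Estimation

Inequality (7) suggests an iteration. Let $J=\lceil4sB^2\log T\rceil$, and form disjoint subsamples of sizes $n_i=\lfloor n/(2(J-i+1)^2)\rfloor$ for $i=1,\dots,J$. Let $\bar m_i$ be the average of $m$ over subsample $i$. Starting from $b_0=0$, set

$$b_i=\operatorname{Proj}_\Theta\big(b_{i-1}+B^{-1}\bar m_i(b_{i-1})\big),\qquad\hat\theta=b_J. \tag{9}$$

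When $T<4M$, set $\hat\theta=0$.

**Theorem 4.** *Let $\mathcal P$ be the class of structures satisfying Assumptions 1–3 with constants $(2L,2\Gamma)$. Suppose that some structure satisfies them with $(L,\Gamma)$. For all $T\ge2$ and $n\ge C(\log T)^2$,*

$$c\big[(nT)^{-1/2}+T^{-s}\big]\ \le\ \inf_{\tilde\theta}\sup_{\mathcal P}\mathbb E|\tilde\theta-\theta|\ \le\ C\big[(nT)^{-1/2}+T^{-s}\big].$$

*The infimum is over all estimators. The estimator (9), tuned to the constants of $\mathcal P$, attains the upper bound.*

In this range, the parametric rate $(nT)^{-1/2}$ is attainable if and only if $n=O(T^{2s-1})$. With one bounded derivative, the condition is $n=O(T)$, and no jackknife or analytical correction can weaken it.

## 6 Conclusion

Identification up to scale in the distribution-free binary choice model depends on strict exogeneity. Under feedback, $T$ periods determine relative coefficients to within order $1/T$, or $T^{-s}$ for smooth links, and no better. These orders can be attained without modeling the feedback process.

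Two questions remain open. We have found the order of the identified set but not its limiting shape. For a common unknown error distribution, Proposition 1 and Theorem 2 only place the order between $T^{-5}$ and $T^{-1}$.

# APPENDIX

## A Proof of Theorem 1

We keep the true law of $\alpha$, condition on $\alpha$ throughout, and suppress it. Let $\Lambda$ be the logistic distribution function.

**Step 1: the links.** Fix a smooth 1-periodic function $\varphi:\mathbb R\to[0,1]$ that vanishes near the integers and equals one on $[1/4,3/4]$. Set

$$a=\kappa/16,\qquad h=1/(16\Gamma T),\qquad\varepsilon=c_1h^s,$$

where $0<c_1\le a/4$ and $c_1\max_{0\le k\le s}\|\varphi^{(k)}\|_\infty\le\kappa$. Then $\varepsilon\le a/(64T)$. Assume that

$$LR|b-\theta|\le a\varepsilon/128,$$

which defines the constant $c$ in the theorem.

The new latent variables are $\omega\in\{0,1\}$ and $\eta\in\{-1,1\}^{\mathbb Z}$. Their coordinates are independent, uniform, and independent of $\alpha$. Let

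$$I_{\omega,k}=[(k+\omega/2)h,\ (k+1+\omega/2)h),\qquad\varphi_\omega(v)=\varphi(v/h-\omega/2).$$

For each $v$, at least one of $\varphi_0(v)$ and $\varphi_1(v)$ equals one. Define

$$\tilde\ell(v)=\ell(v)+\varepsilon\eta_k\varphi_\omega(v),\qquad v\in I_{\omega,k}\cap\mathcal V.$$

The first bound in (3) holds, so $\tilde\ell$ satisfies Assumption 1 with $2L$. Put $\tilde F=\Lambda(\tilde\ell)$, and extend it outside $\mathcal V$ to a distribution function. On $I_{\omega,k}$ we have $\tilde F=A_\omega+\eta_kB_\omega$, where

$$A_\omega=\tfrac12[\Lambda(\ell+\varepsilon\varphi_\omega)+\Lambda(\ell-\varepsilon\varphi_\omega)],\qquad B_\omega=\tfrac12[\Lambda(\ell+\varepsilon\varphi_\omega)-\Lambda(\ell-\varepsilon\varphi_\omega)].$$

Take probabilities $\pi_0,\pi_1\ge1/4$ summing to one. For $x=(w,z)$ and $v=w+b'z$, define

$$\tau(x)=\frac{F(w+\theta'z)-\sum_\omega\pi_\omega A_\omega(v)}{\sum_\omega\pi_\omega B_\omega(v)}. \tag{A1}$$

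Write $\chi=\Lambda'(\ell(v))$. Since $|\Lambda''|\le\Lambda'$, we have $\Lambda'(\ell(v)+y)\in[\chi/2,2\chi]$ for $|y|\le1/2$. It follows that:

- the denominator of (A1) is at least $\varepsilon\chi/8$;
- $|A_\omega(v)-F(v)|\le\varepsilon^2\chi$;
- $|F(w+\theta'z)-F(v)|\le2\chi LR|b-\theta|$.

Hence $|\tau(x)|\le8\varepsilon+16LR|b-\theta|/\varepsilon\le a/4$.

**Step 2: the feedback process.** In each period we draw an auxiliary point process $\Pi_t$ that determines $X_t$. We then draw $Y_t$ with success probability $\tilde F(V_t(b))$. Equation (1) thus holds with coefficient $b$ and individual effect $(\alpha,\omega,\eta)$, after the auxiliary processes are integrated out.

Let $\mathcal G_t=\sigma(\alpha,\Pi^{t-1},Y^{t-1})$. We maintain the following property, which holds at $t=1$.

> $(H_t)$ Given $\mathcal G_t$, $\omega$ has probabilities $\pi_\omega$ with $|\log(\pi_1/\pi_0)|\le2\varepsilon(t-1)$. Given also $\omega$, the $\eta_k$ are independent, with means $m_{\omega,k}$ satisfying $|m_{\omega,k}|\le a(1+(t-1)/T)$.

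Assume $(H_t)$ for some $t\le T$. Then $\pi_\omega\ge1/4$ and $|m_{\omega,k}|\le2a$. Define $\tau$ by (A1).

Let $P_0$ be the law of a Poisson process $\Pi$ on $[0,\infty)\times\mathbb R^{d+1}$ with intensity $dy\,G_t(dx)$, where $G_t$ is the true kernel at the current history. Call $y$ the time of a point. Let $X_t$ be the location of the earliest point. Under $P_0$, $X_t\sim G_t$, and its arrival time is standard exponential and independent of $X_t$.

Fix $\omega$, and drop it from the subscripts. Cell $k$ is the set $\{x:w+b'z\in I_{\omega,k}\}$. Its probability $g_k$ is at most $\Gamma h$ by Assumption 2. Let $\xi_k$ be the location of the earliest point in cell $k$, and let $S_k$ indicate that this point arrives by time $2$. Under $P_0$ all these variables are mutually independent, and

$$q_k:=P_0(S_k=1)=1-e^{-2g_k}\le\frac1{8T},\qquad\sum_kq_k\le2.$$

With $p=1-e^{-2}$, define

$$m_k'=m_k+\big(\tau(\xi_k)-m_k\big)\frac{S_k-q_k}{p-q_k}, \tag{A2}$$

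and put $m_k'=m_k$ if $g_k=0$. Then $\mathbb E_0m_k'=m_k$.

We have $p-q_k\ge2/3$, $(1-p)/(p-q_k)\le1/5$, and $|\tau-m_k|\le9a/4$. If $S_k=1$, then

$$|m_k'|=\Big|\tau(\xi_k)+\big(\tau(\xi_k)-m_k\big)\frac{1-p}{p-q_k}\Big|\le a.$$

If $S_k=0$, then $|m_k'-m_k|\le4aq_k\le a/(2T)$. In both cases,

$$|m_k'|\le a\big(1+(t-1)/T\big)+a/(2T)\le 2a. \tag{A3}$$

Given $(\mathcal G_t,\omega,\eta)$, draw $\Pi_t$ with density

$$r=\prod_kr_k,\qquad r_k=\frac{1+\eta_km_k'}{1+\eta_km_k},$$

relative to $P_0$. The factors are positive, independent under $P_0$, and have mean one. Moreover $|r_k-1|\le C(S_k+q_k)$, and $\sum_kS_k$ is at most a Poisson variable with mean $2$. So the product converges, and its partial products have an integrable bound that does not depend on $\eta$. Hence $r$ is a probability density, and limits of partial products may be taken under expectations.

**Step 3: observational equivalence.** Multiply $r$ by the conditional law of $(\omega,\eta)$ in $(H_t)$. The denominators of the $r_k$ cancel. Therefore, given $\mathcal G_t$:

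- $\Pi_t$ has law $P_0$;
- given $\Pi_t$, $\omega$ still has probabilities $\pi_\omega$;
- given $(\Pi_t,\omega)$, the $\eta_k$ are independent with means $m'_{\omega,k}$.

In particular $X_t\sim G_t$ given $\mathcal G_t$.

Suppose $X_t=x$ lies in cell $j$ of partition $\omega$. Then $\xi_j=x$, and $S_j=1$ exactly when the earliest point of $\Pi_t$ arrives by time $2$. This has conditional probability $p$. So (A2) gives $\mathbb E_0[m'_{\omega,j}\mid X_t=x]=\tau(x)$ for both values of $\omega$. By (A1),

$$\Pr(Y_t=1\mid\mathcal G_t,X_t=x)=\sum_\omega\pi_\omega\big[A_\omega(v)+B_\omega(v)\tau(x)\big]=F(w+\theta'z).$$

Thus $(X_t,Y_t)$ has exactly its true conditional law given $(\alpha,Y^{t-1},X^{t-1})$.

It remains to condition on $Y_t$. Given $(\Pi_t,\omega)$, its likelihood depends on $\eta$ only through $\eta_j$, so the $\eta_k$ stay independent. Both $\log\Lambda$ and $\log(1-\Lambda)$ are 1-Lipschitz. Hence the log-likelihood varies by at most $2\varepsilon$ over all $(\omega,\eta)$. The posterior log-odds of $\omega$ and of $\eta_j$ therefore move by at most $2\varepsilon$, and the mean of $\eta_j$ moves by at most $\varepsilon\le a/(2T)$. With (A3), this proves $(H_{t+1})$. By induction, $(\alpha,X^T,Y^T)$ has its true law.

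**Step 4: the size of the change in feedback.** Given $(\mathcal G_t,\omega,\eta)$, the density of $X_t$ relative to $G_t$ is $\mathbb E_0[r\mid X_t=x]$. Condition also on the arrival time of the earliest point. The factor for the cell $j$ containing $x$ is then fixed, and

$$|\log r_j|\le\log\frac{1+2a}{1-2a}\le5a.$$

The other factors are conditionally independent. For $k\ne j$, $S_k$ remains independent of $\xi_k$ and has conditional mean in $[0,q_k]$. By (A2), the conditional mean of $r_k$ is within $4aq_k/(1-2a)\le5aq_k$ of one. Since $\sum_kq_k\le2$, the logarithm of the product of these means is at most $11a$ in absolute value.

The density thus lies in $[e^{-16a},e^{16a}]=[e^{-\kappa},e^\kappa]$. The kernel $\tilde G_t$ is an average of these kernels over $\Pi^{t-1}$, so it satisfies (3). ∎

## B Proof of Proposition 1

Constants in this proof may depend on $F_0$ and on the bounds on $\alpha$ and $\mathcal V$. Let $\mathcal J$ be a compact interval containing $v+\alpha+y$ for all $v\in\mathcal V$ and $|y|\le1$. Take an integer $N\ge2$ and $a\in(0,1)$, both chosen below. Set $h=a/N$ and $\varepsilon=\tfrac12h\min_{\mathcal J}F_0'$. Define

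$$\zeta(v)=\max\{0,\,1-\operatorname{dist}(v,a\mathbb Z)/h\},\qquad\tilde F_0=F_0+\varepsilon(\zeta-1/N)\quad\text{on }\mathcal J.$$

For small $a$, $\tilde F_0$ is strictly increasing and bounded away from $0$ and $1$ on $\mathcal J$. Extend it to a continuous, strictly increasing distribution function.

Let $\tilde\alpha=\alpha+y$, where $y$ is independent of $\alpha$ and uniform on the symmetric grid $\{(i+\frac12)h:-N\le i<N\}$. Write $\langle\cdot\rangle$ for the average over this grid and $\|\cdot\|$ for the supremum norm. For every $v$ we have $\langle\zeta(v+\cdot)\rangle=1/N$. Outcomes are drawn with probability $\tilde F_0(V_t(b)+\tilde\alpha)$.

Condition on $\alpha$ and the observed history before period $t$. Let $1+D(y)$ be the posterior density of $y$ relative to the uniform law, and let $D^e$ and $D^o$ be the even and odd parts of $D$. The outcome probability varies by $O(a)$ over $y$. So there is a constant $C_1$ such that observing an outcome changes any density bounded by $3/2$ by at most $C_1a$. We maintain

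$$\|D^e\|\le\frac18+\frac{t-1}{8T},\qquad\|D^o\|\le C_1a(t-1). \tag{B1}$$

For $x=(w,z)$, put $v=w+b'z+\alpha$. Let $\mathcal W_x$ be the set of grid points with $\zeta(v+y)>0$ or $\zeta(v-y)>0$. It is symmetric and has at most eight points. Since the index has bounded density and bounded support, $G_t\{x:y\in\mathcal W_x\}\le C/N$ for each $y$.

For a measurable function $\tau(x)$ with $\|\tau\|\le1/8$, define

$$E_x=(\tau(x)-D^e)\mathbf 1_{\mathcal W_x},\qquad H_x=-\langle E_x\rangle-\int\big(E_{x'}-\langle E_{x'}\rangle\big)G_t(dx'),\qquad D_x=D+E_x+H_x.$$

Both $E_x$ and $H_x$ are even in $y$. We have $\|H_x\|\le C/N$, and $H_x$ is $C/N$-Lipschitz in $\tau$. Also $\langle D_x\rangle=0$ and $\int D_x\,G_t(dx)=D$. For $N$ large and $Ta$ small, $\|D_x\|\le1/2$. Hence

$$\tilde G_t(dx\mid y)=\frac{1+D_x(y)}{1+D(y)}\,G_t(dx)$$

is a probability kernel. Under it, $X_t$ has marginal law $G_t$, and the posterior density of $y$ given $X_t=x$ is $1+D_x$. The outcome has its true conditional law if and only if $\tau$ is a fixed point of

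$$\Psi\tau(x)=\tau(x)-\frac N\varepsilon\Big[\big\langle\tilde F_0(v+\cdot)(1+D_x)\big\rangle-F_0(w+\theta'z+\alpha)\Big].$$

Write $F_0(v+y)=F_0(v)+F_0'(v)y+Q_v(y)$, where $\|Q_v\|\le Ca^2$. On $\mathcal W_x$ we have $D_x=\tau(x)+D^o+H_x$. Therefore

$$\Psi\tau(x)=-N\big\langle\zeta(v+\cdot)(D^o+H_x)\big\rangle-\frac N\varepsilon\Big[F_0(v)-F_0(w+\theta'z+\alpha)+F_0'(v)\langle yD^o\rangle+\langle Q_v(1+D_x)\rangle\Big].$$

Since $N/\varepsilon\le CN^2/a$, (B1) gives

$$\|\Psi\tau\|\le C\big(N^{-1}+N^2Ta+N^2|b-\theta|/a\big).$$

The Lipschitz constant of $\Psi$ is at most $C(N^{-1}+N^2a)$.

Choose $N=\lceil C'T\rceil$ with $C'$ large, then $a=c'T^{-3}$ with $c'$ small, and finally $|b-\theta|\le cT^{-5}$ with $c$ small. Then $\Psi$ is a contraction of $\{\|\tau\|\le1/8\}$ into itself, and iterating it from zero gives a measurable fixed point.

These choices also ensure $\|H_x\|\le1/(16T)$ and $C_1a\le1/(16T)$. The odd part of $D_x$ is $D^o$, and its even part has norm at most $\max(\|D^e\|,1/8)+\|H_x\|$. So (B1) holds at $t+1$ after $Y_t$ is observed. By induction, the observed law is reproduced. Finally, the outcome probability depends on $(\alpha,y)$ only through $\tilde\alpha$, so (1) holds with individual effect $\tilde\alpha$. ∎

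## C Proof of Proposition 2

Write $V_t=V_t(b)$. If (2) holds at $b$, backward induction shows that $U_t$ and $U_T$ have the same law given $X^t$. Hence

$$\mathbb E\sum_tu_tY_t=\mathbb E\sum_tu_t\mathbf 1\{V_t\ge U_T\},$$

and (4) follows.

Conversely, call $p=p(X^T)\in[0,1]^T$ *admissible* if $p_t\le p_{t'}$ whenever $V_t\le V_{t'}$. The admissible vectors form a closed, bounded, convex subset of $L^2$. Their image $\mathcal C$ under $p\mapsto(\mathbb E[p_t\mid X^t])_t$ is therefore convex and weakly compact.

Each admissible $p$ is the average over $\xi\in(0,1)$ of the vectors $(\mathbf 1\{p_t\ge\xi\})_t$, and these have the form $(\mathbf 1\{V_t\ge r\})_t$. So the right side of (4) is the support function of $\mathcal C$. By truncation, (4) extends to square-integrable weights. The separation theorem then gives an admissible $p$ with $\mathbb E[p_t\mid X^t]=\mathbb E[Y_t\mid X^t]$ for all $t$.

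Let $\xi$ be an independent uniform variable, and let $U^*=\min\{V_t:p_t\ge\xi\}$, with $\min\emptyset=\infty$. Then $U^*\le V_t$ if and only if $p_t\ge\xi$. The law $M_t$ of $U^*$ given $X^t$ thus puts mass $\mathbb E[Y_t\mid X^t]$ on $[-\infty,V_t]$.

Given the data, draw $U_t$ from $M_t$ conditioned on $[-\infty,V_t]$ if $Y_t=1$, and conditioned on its complement if $Y_t=0$. Then $Y_t=\mathbf 1\{U_t\le V_t\}$, and $U_t\mid X^t\sim M_t$. Since $\mathbb E[M_{t+1}\mid X^t]=M_t$, (2) holds.

When $T=2$, necessarily $p_2=\mathbb E[Y_2\mid X^2]$. Then $p_1$ may take any value between $p_2\mathbf 1\{V_2\le V_1\}$ and $1-(1-p_2)\mathbf 1\{V_2\ge V_1\}$. Taking expectations given $X_1$ shows that a suitable $p_1$ exists if and only if (5) holds. ∎

## D Proof of Theorem 2

The first inclusion is Theorem 1, so only the last one needs proof. By Assumption 1, there is $L_1\ge1$, depending only on $L$, such that $1/L_1\le\partial_vF\le L_1$ on $[-4,4]$. Consequently, for $y,y'\in[-4,4]$ and $a,h\ge0$,

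$$y'\le y-a+h\quad\Longrightarrow\quad F(y,\alpha)-F(y',\alpha)\ge a/L_1-L_1h. \tag{D1}$$

Let $b\in\Theta^S$, $\Delta=\theta-b\ne0$, and $\rho=1/(8\sqrt d)$. Some coordinate satisfies $|\Delta_j|\ge8\rho|\Delta|$. Label the two points $0$ and $e_j$ as $z^+$ and $z^-$ so that $\Delta'(z^+-z^-)\ge8\rho|\Delta|$. Let $\mathcal N^\pm$ be the balls of radius $\rho$ around them. By Assumption 3, the event

$$A=\{V_1(b)\in[-\rho|\Delta|,0],\ Z_1\in\mathcal N^+\}$$

has positive probability.

Run the schedule on periods $2,\dots,T$. Let $\sigma$ be the first period in which $Z_t\in\mathcal N^-$ and $V_t(b)\in[0,2^{-k}]$, where $k$ is the current stage. Put $\sigma=\infty$ if there is no such period, and define $Y_\infty=1$.

In stage $k$, the conditional probability of stopping in each period is at least $2^{-k}\nu(\mathcal N^-)/\Gamma$. Choose a constant $M$ so that each stage is survived with conditional probability at most $1/4$. We may assume $T\ge2M+1$, since smaller $T$ are covered by enlarging $C$. Given $A$, stage $k$ is reached with probability at most $4^{-(K-k)}$. Writing $k(\sigma)$ for the stage in which stopping occurs,

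$$\mathbb E\big[2^{-k(\sigma)}\mathbf 1\{\sigma<\infty\}\mid A\big]\le2\cdot2^{-K},\qquad\Pr(\sigma=\infty\mid A)\le4^{-K-1}. \tag{D2}$$

Apply (4) with $u_1=\mathbf 1_A$ and $u_t=-\mathbf 1_A\mathbf 1\{\sigma=t\}$ for $t\ge2$. On $A\cap\{\sigma<\infty\}$ we have $V_\sigma(b)\ge V_1(b)$. So the maximum in (4) is at most $\mathbf 1_A\mathbf 1\{\sigma=\infty\}$, and

$$\mathbb E[Y_1-Y_\sigma\mid A]\le0.$$

Under the true coefficient, on $A\cap\{\sigma<\infty\}$,

$$V_\sigma(\theta)\le V_1(\theta)-5\rho|\Delta|+2^{-k(\sigma)}, \tag{D3}$$

and both indices lie in $[-4,4]$. The event $A\cap\{\sigma=t\}$ is determined by $X^t$. Hence (1), (D1) and (D2) give

$$\mathbb E[Y_1-Y_\sigma\mid A]\ \ge\ \frac34\cdot\frac{5\rho|\Delta|}{L_1}-(2L_1+1)2^{-K}.$$

Since $2^{-K}\le4M/(T-1)$, we conclude that $|\Delta|\le C/T$. ∎

For comparison, consider the event $A\cap\{V_2(b)\in[0,\rho|\Delta|],\ Z_2\in\mathcal N^-\}$, which has positive probability. On it, $V_2(b)\ge V_1(b)$ and $V_2(\theta)<V_1(\theta)$. Under strict exogeneity, $\mathbb E[Y_2-Y_1\mid X^2]$ is negative there, whereas coefficient $b$ would make it nonnegative. This is Manski's argument, and it excludes every $b\ne\theta$.

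## E Proof of Corollary 1

(i) Let $b\ne\theta$. There is $x=(w,z)$ with $w+\theta'z>0>w+b'z$. Along $X_1=\lambda x$ with $\lambda\to\infty$, the middle term of (5) tends to one. The right side tends to $\mathbb EY_2<1$. Both are continuous in $X_1$, so (5) fails with positive probability.

(ii) Take $R=\sqrt{6\log(nT)}$, and replace the law of $Z_t$ by its conditional law given $|Z_t|\le R$. This changes the law of the sample by at most $nT\Pr(|Z_t|>R)=o(1)$ in total variation. The modified structure satisfies Assumptions 1 and 2, with $s=1$, $\mathcal V=\mathbb R$, and $(L,\Gamma)$ independent of $R$. By Theorem 1, its observed law is also generated by each $b\in\mathbb B(c/(TR))$. Under that law, the confidence set covers each such $b$ with probability at least $1-a$. ∎

## F Proof of Lemma 1

Expanding in orthonormal Legendre polynomials gives, for $v\in I$ and any functional $\lambda$,

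$$1\le\|\delta_v\|_I\le s,\qquad|I|^{-1}\int_I\langle\lambda,\delta_v\rangle_I^2\,dv=\|\lambda\|_I^2. \tag{F1}$$

If $I^*$ is the parent of $I$, the squared norm of a polynomial on $I$ is at most twice its squared norm on $I^*$. By duality,

$$\|\lambda\|_{I^*}\le\sqrt2\,\|\lambda\|_I. \tag{F2}$$

**One stage.** By Assumption 3, for $t>T_1$ and given the past, the event that $t$ is a match with $V_t\in dv$ has density between $\nu_0/\Gamma$ and $\Gamma\nu_0$ on $[0,1)$. Step (6) is an orthogonal projection. It satisfies $|u_t|\le\|\lambda_I\|_I$, and it reduces $\|\lambda_I\|_I^2$ by

$$u_t^2\|\delta_{V_t}\|_I^2\ \ge\ \max\big\{u_t^2,\ \langle\lambda_I,\delta_{V_t}\rangle_I^2/s^2\big\}. \tag{F3}$$

By (F1), each period of stage $k$ multiplies $\|\lambda_I\|_I^2$ by at most $1-2^{-k}\nu_0/(\Gamma s^2)$ in conditional expectation. Over the whole stage, the factor is at most

$$\exp\{-M\nu_0/(\Gamma s^2)\}\le\beta:=4^{-(s+2)}.$$

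Let $\mathsf A_k=\sum_I\|\lambda_I\|_I$ and $\mathsf Q_k=\sum_I\|\lambda_I\|_I^2$ at the start of stage $k$. By (F2) and Jensen's inequality,

$$\mathbb E\mathsf A_{k-1}\le\sqrt{2\beta}\ \mathbb E\mathsf A_k\le\tfrac12\mathbb E\mathsf A_k,\qquad\mathbb E\mathsf Q_{k-1}\le4\beta\,\mathbb E\mathsf Q_k.$$

Initially $\mathsf A_K\le sN$. The number of sources in an interval of length $2^{-K}$ has second moment at most $\mu+\mu^2$, where $\mu=\Gamma T_12^{-K}\le4\Gamma M$. Hence $\mathbb E\mathsf Q_K\le C2^K\le CT$, and

$$\mathbb E\mathsf Q_k\le CT\,4^{-(s+1)(K-k)}. \tag{F4}$$

**The weights.** Within a stage, $\|\lambda_I\|_I$ never increases. The conditional expected number of matches in $I$ during the stage is at most $\Gamma\nu_0M\le\Gamma(a_0+1)$. So the expected sum of $|u_t|$ over stage $k$ is at most $\Gamma(a_0+1)\mathbb E\mathsf A_k$. Summing over stages gives the first claim, with $C_0=1+2s\Gamma(a_0+1)$.

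By (F3), the sum of $u_t^2$ over stage $k$ is at most $\mathsf Q_k$. With (F4) and $N\le T$, this gives the second claim.

**The discrepancy.** Let $p_I$ be the Taylor polynomial of $f$ of degree $s-1$ at the left end of $I$. Then $|f-p_I|\le|I|^s$ on $I$. Let $I(t)$ be the interval to which period $t$ contributes, of length $2^{-K}$ for sources. Let $\lambda_I^{\rm end}$ be the functional of $I$ at the end of its stage. Telescoping over stages gives

$$\sum_tu_t\,p_{I(t)}(V_t)=\lambda^{\rm end}_{[0,1)}\big(p_{[0,1)}\big)+\sum_{k=1}^K\ \sum_{|I|=2^{-k}}\lambda_I^{\rm end}\big(p_I-p_{I^*}\big).$$

On $I$ we have $|p_I-p_{I^*}|\le(1+2^s)|I|^s$, and on $[0,1)$ we have $|p_{[0,1)}|\le2$. By the Cauchy–Schwarz inequality, both $\sum_{\text{stage }k}|u_t|$ and $\sum_{|I|=2^{-k}}\|\lambda_I^{\rm end}\|_I$ are at most $\sqrt{T\mathsf Q_k}$. Therefore

$$\sup_f|D(f)|\le T2^{-Ks}+(2+2^s)\sum_{k=0}^K2^{-ks}\sqrt{T\mathsf Q_k}.$$

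By (F4), the $L^2$ norm of the right side is at most $CT2^{-Ks}\sum_k2^{-(K-k)}\le CT^{1-s}$. ∎

## G Proof of Lemma 2

Let $\Delta=\theta-b$, take $L_1$ as in Appendix D, and set

$$B=\Gamma L_1,\qquad\rho=1/(8\sqrt d\,C_0B^2).$$

With $F=F(\cdot,\alpha)$, decompose

$$\sum_tu_tY_t=\sum_tu_t\big[Y_t-F(V_t+\Delta'Z_t)\big]+D(F)+\sum_tu_t\big[F(V_t+\Delta'Z_t)-F(V_t)\big].$$

By (1), the first term is a martingale sum. It has mean zero and, by Lemma 1, variance at most $CT$. By Assumption 1 and the chain rule, the first $s$ derivatives of $F$ on $[0,1]$ are bounded by a constant. So the second term has $L^2$ norm at most $CT^{1-s}$. The third term is at most $2L_1|\Delta|\sum_t|u_t|$ in absolute value, so its $L^2$ norm is at most $CT|\Delta|$. These three bounds give (8).

To find the mean of the third term, replace $Z_t$ by $e_j$ at sources and by $0$ at matches. This changes the term by at most $L_1\rho|\Delta|\sum_t|u_t|$. What remains is

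$$\sum_{\text{sources}}\big[F(V_t+\Delta_j)-F(V_t)\big],$$

which equals $N\Delta_j$ times a number in $[1/L_1,L_1]$. Assumption 3 gives $\mathbb EN/(\nu_jT_1)\in[1/\Gamma,\Gamma]$. Hence

$$\mathbb E\,m_j(b)=k_j\Delta_j+r_j,\qquad k_j\in[1/B,B],\qquad|r_j|\le BC_0\rho|\Delta|+CT^{-s}.$$

Now $0\le1-k_j/B\le1-B^{-2}$ and $\sqrt d\,C_0\rho\le1/(2B^2)$. This gives (7). ∎

## H Proof of Theorem 3

The first inclusion is Theorem 1. For the second, we may assume $T\ge4M$. Let $b\in\Theta_s^I$, and let $\tilde F$ and $\tilde\alpha$ belong to an observationally equivalent structure with coefficient $b$. Since $u_t$ is a function of $X^t$,

$$\mathbb E\sum_tu_tY_t=\mathbb E\,D\big(\tilde F(\cdot,\tilde\alpha)\big).$$

The bound on $\sup_f|D(f)|$ in Lemma 1 concerns only the observed distribution. It therefore applies even if the alternative structure violates overlap. Thus $|\mathbb E\,m(b)|\le CT^{-s}$. Substituting in (7) gives $|\theta-b|/(2B^2)\le CT^{-s}$. ∎

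## I Proof of Theorem 4

**Upper bound.** For $T<4M$ the bound is trivial. Otherwise, apply Lemma 2 with the constants of $\mathcal P$, and let $\epsilon_i=\mathbb E|b_i-\theta|$. Subsample $i$ is independent of $b_{i-1}$, and projection on $\Theta$ does not increase the distance to $\theta$. By (7) and (8),

$$\epsilon_i\le\Big(1-\frac1{2B^2}\Big)\epsilon_{i-1}+CT^{-s}+Cn_i^{-1/2}\big(T^{-1/2}+\epsilon_{i-1}\big).$$

Let $n\ge C(\log T)^2$ with a large enough constant. Then the coefficient $Cn_i^{-1/2}$ above is at most $1/(4B^2)$, and $n_i\ge n/(4(J-i+1)^2)$. With $\gamma=1-1/(4B^2)$,

$$\epsilon_J\le\gamma^J+C\sum_{i=0}^{J-1}\gamma^i\big[T^{-s}+(i+1)(nT)^{-1/2}\big].$$

Since $\gamma^J\le T^{-s}$, the upper bound follows.

**Lower bound.** Start from a structure that satisfies the assumptions with $(L,\Gamma)$. Theorem 1 with $\kappa=1/(3L)$ gives an observationally equivalent structure with $|b-\theta|\ge cT^{-s}$. It belongs to $\mathcal P$, by (3) and because $e^{2\kappa}\le2$. Every estimator has risk at least $|b-\theta|/2$ under one of the two structures.

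Next keep the link, the law of $\alpha$ and the feedback process fixed. Move $\theta$ to a point $b\in\Theta$ at distance $1/(LR\sqrt{nT})$. Two Bernoulli laws whose log-odds differ by $y$ have Kullback–Leibler divergence at most $y^2/8$. By the chain rule, the divergence between the two laws of the sample is at most $1/8$, even if $\alpha$ is observed. By Pinsker's inequality, their total variation distance is at most $1/4$. The two risks then sum to at least $\frac34|b-\theta|$.

Combining the two lower bounds completes the proof. ∎
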